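# Nearly Efficient Delegation with Confidential Wages in Markets for Matching with Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner regulates the wages that receivers pay senders in a large matching market with signaling. She cannot tax or subsidize, and she observes neither types nor signals. We assume bounded types, single crossing, and regularity conditions that hold in the usual power specification. If agents are risk neutral and receivers can be bound before matching to a confidential random wage, the planner can come arbitrarily close to the first best in every monotone equilibrium. She cannot attain it, and we determine exactly how the loss vanishes. Over all mechanisms in which senders choose pure signals, the least loss is asymptotic to $K_1/M$ under a wage ceiling $M\to\infty$, and to $K_2\sqrt\rho$ when senders have constant absolute risk aversion $\rho\to0$. Both constants are optimal transport costs between the gross and net wages of the corrective tax. The loss stays bounded away from zero if expected wages depend only on the sender, as under interval delegation, or if receivers must break even in each match.

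## 1 Introduction

A principal who cannot pay an informed agent can still restrict what he does. Since Holmström (1984), the theory of delegation has asked which restrictions are best, and the answer is often an interval (Alonso and Matouschek (2008), Amador and Bagwell (2013)).

Han, Sam, and Shin (2023, henceforth HSS) take this question to a market. Workers (senders) signal ability through education, privately informed firms (receivers) compete for them, and a planner limits wages. HSS show that if a receiver communicates with the planner at the moment he matches, any mechanism can be replaced by an interval of wages. The best interval balances two losses. A cap discourages wasteful signaling, but it pools the best senders, who are then matched at random. HSS close by asking what taxation would change.

This paper asks how much is lost because the planner cannot tax. Must a planner who never handles money give up sorting in order to restrain signaling? If not, what limits her?

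Our starting point is that the delegated decision is itself a payment. A corrective tax makes high receivers pay more than their partners get, and low receivers less. Without a tax, money can cross ranks only through mismatches. The cost of mismatches depends on their frequency, whereas the money they move is their frequency times the wage. A few well-paid mismatches could therefore do the work of the tax, provided that senders cannot compete for them.

We arrange this with a *grade mechanism*. Before matching, each receiver sends a confidential message and is bound to a wage. The planner publishes only a grade, which tells senders the distribution of that wage. She does not communicate with senders, observe education, or assign partners.

We obtain three results, under the single-crossing and regularity assumptions of Section 2.

First, with risk-neutral agents, grade mechanisms approach the first best, and their monotone equilibrium outcome is unique (Theorem 1). They also approximate every separating outcome of a balanced tax in which education rises continuously from zero and the lowest sender has positive utility.

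Second, and this is our main result, we find the exact first-order cost of having no taxes (Theorem 2). The least loss over all incentive-compatible and individually rational outcomes with pure sender actions is

$$\frac{K_1+o(1)}{M}\ \text{ under a large wage ceiling } M,\qquad (K_2+o(1))\sqrt\rho\ \text{ under small risk aversion }\rho .$$

The positive constants are values of transport problems in which the object transported is the payroll. Grade mechanisms attain both. To first order, the planner would gain nothing from the power to dictate an education schedule and assign the matches.

Third, we show why the departures from the HSS protocol matter (Theorem 3). The loss is bounded away from zero if a sender's expected wage does not depend on who hires her, or if every receiver must break even with each partner. With pure signaling and uniform sender types in the parametrized model of HSS, their optimal interval is exactly optimal among all outcomes of the first kind (Proposition 2).

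### 1.1 Related literature

The closest papers are HSS and its sequel, Han, Sam, and Shin (2024), which studies the frontier of sender and receiver surplus under interval delegation. Our results do not contradict their Interval Delegation Principle. We allow a larger class of mechanisms, in which the message precedes the choice of partner.

Hoppe, Moldovanu, and Sela (2009) compare costly sorting with random matching, Frankel and Kartik (2026) measure the waste from separation, and Whitmeyer (2026) reduces it by pooling labels. In these papers, saving on signals means losing information. Our senders separate completely. They compete for a fixed distribution of prizes, as in Hopkins (2012). That a tax can correct signaling is due to Spence (1974).

Several of our ingredients are familiar. Ex ante budget balance can be converted into ex post balance when all agents can pay one another (d'Aspremont and Gérard-Varet (1979), Börgers and Norman (2009)). Here only partners can pay each other, so the conversion costs surplus. Large payments in rare events appear in Mirrlees (1999) and, in a signaling context, in Bos and Pollrich (2026). Small lotteries underlie virtual implementation (Abreu and Sen (1991)). Fixing the distribution of decisions follows Jackson and Sonnenschein (2007) and Frankel (2014). Our lower bound begins with payoff equivalence, as in Myerson and Satterthwaite (1983), and Proposition 2 uses the majorization method of Kleiner, Moldovanu, and Strack (2021). To our knowledge, the approximation of a tax by wage regulation and the transport formulas for its cost are new.

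## 2 Preliminaries

There are unit masses of senders and receivers. Their private types lie in nondegenerate intervals $Z=[\underline z,\bar z]$ and $X=[\underline x,\bar x]$, with distributions $G$ and $H$. We name agents by rank: sender $r$ has type $z_r=G^{-1}(r)$ and receiver $p$ has type $x_p=H^{-1}(p)$. Integrals with respect to $dx_y$ and $dz_y$ are Stieltjes integrals.

A sender chooses an action $s\ge0$. In a match with wage $t\ge0$, she gets $u(t)-c(s,z)$ and the receiver gets $v(x,s,z)-t$. Unmatched, they get $-c(s,z)$ and $0$. We take $u(t)=t$ except where we introduce risk aversion, in which case $u(t)=(1-e^{-\rho t})/\rho$. The following assumptions hold throughout.

**Assumption 1.** $G$ and $H$ are continuous and strictly increasing, and $G$ has a continuous density on $(\underline z,\bar z)$.

**Assumption 2.** $v$ is nonnegative and nondecreasing in each argument. The functions $v,v_x,v_z,v_{xz}$ are continuous, $v_x$ and $v_z$ are nondecreasing in $s$, and $v_{xz}>0$ for $s>0$.

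**Assumption 3.** For $z>\underline z$, $c$ and $c_z$ are continuous, $c(0,z)=0$, $c$ is strictly increasing in $s$, and $c_z$ is strictly decreasing in $s$. As $s\to\infty$, we have $c(s,\bar z)\to\infty$ and $v(\bar x,s,\bar z)/c(s,\bar z)\to0$, and $c(s,z)/c(s,\bar z)$ stays bounded for each $z>\underline z$.

**Assumption 4.** For $z>\underline z$, $v-c$ has a unique maximizer $\zeta(x,z)$ in $s$. Put $s^*(r)=\zeta(x_r,z_r)$. Either $s^*$ is strictly increasing with $s^*(0+)=0$ (*productive signals*), or $v$ does not depend on $s$ (*pure signaling*).

The maximizer $\zeta$ is continuous by the maximum theorem, and nondecreasing by increasing differences. We set $s^*(0)=0$.

An *outcome* consists of an action function $\sigma$ and a measure $\pi$ on triples $(p,r,t)$ that records matches and wages. The $p$- and $r$-marginals of $\pi$ are at most Lebesgue measure. Disintegrate $\pi$ into subprobabilities $\pi_p$ given $p$ and $\pi^r$ given $r$, and put

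$$\Phi(x,p)=\int v(x,\sigma(r),z_r)\,d\pi_p,\qquad P(p)=\int t\,d\pi_p,\qquad w(r)=\int u(t)\,d\pi^r .$$

**Definition 1.** An outcome is *feasible* if aggregate output is finite and, for all $p,p',r,r'\in(0,1)$,

$$\Phi(x_p,p)-P(p)\ \ge\ \max\{0,\ \Phi(x_p,p')-P(p')\},\tag{1}$$

$$w(r)-c(\sigma(r),z_r)\ \ge\ \max\{0,\ w(r')-c(\sigma(r'),z_r)\}.\tag{2}$$

These constraints say that nobody prefers to imitate another type or to stay out. They hold in any individually rational equilibrium with pure sender actions, under any mechanism in which money passes only between partners.

Let $F(x,z)=\max_s\{v(x,s,z)-c(s,z)\}$. The first-best surplus is $\Pi^*=\int_0^1F(x_r,z_r)\,dr$. The *loss* $L$ of an outcome is $\Pi^*$ minus the sum of all agents' utilities.

We next describe the tax that supports the first best. Write $v^*(x,r)=v(x,s^*(r),z_r)$, and define

$$V(p)=\int_0^p v^*_x(x_y,y)\,dx_y,\qquad B(p)=v^*(x_p,p)-V(p),$$

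$$U_\sigma(r)=-\int_0^r c_z(\sigma(y),z_y)\,dz_y,\qquad w_\sigma(r)=c(\sigma(r),z_r)+U_\sigma(r).$$

The *gross wage* $B$ makes receivers sort efficiently, and the schedule $w_\sigma$ makes senders choose $\sigma$. The corrective tax and the *net wage*, which includes a uniform rebate, are

$$R=B-w_{s^*},\qquad N=w_{s^*}+\textstyle\int_0^1R .$$

The cost of mismatching receiver $p$ with sender $r$ is

$$D(p,r)=V(p)+B(r)-v^*(x_p,r).$$

**Lemma 1.** *(i) $D$ is continuous, zero on the diagonal, and positive elsewhere. (ii) $U_{s^*}$ is finite, and $R$ extends to a continuous, nonnegative, strictly increasing function on $[0,1]$. (iii) Every feasible outcome has $L\ge0$.*

It follows that $B>0$ on $(0,1]$ and $N\ge\int R>0$. Moreover, $\int B=\int N$ but $B\ne N$.

## 3 Full Implementation through Grades

### 3.1 Grade mechanisms

**Definition 2.** A *grade mechanism* assigns to each rank $p\in[0,1]$ a lottery $\psi_p$ over a grade $r\in[0,1]$ and a wage $t\ge0$. When $p$ is uniform, the grade must be uniform and $\mathbb E[u(t)\mid r]$ must be continuous and strictly increasing in $r$.

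Events occur in the following order.

1. Agents learn their types, and the planner announces $\psi$.
2. Senders choose actions.
3. Each receiver sends the planner a real number in confidence. She ranks the messages, breaking ties at random, and draws each receiver's grade and wage from $\psi$. She publishes the grade.
4. Matching takes place on the basis of actions and grades. Wages are then disclosed and paid.

A receiver cannot withdraw after step 3. As usual in implementation theory, all receivers take part in the game, and we require that no type would prefer to stay out at the equilibrium.

Ranks are uniform whatever messages are sent. The wage distribution in each grade is therefore fixed, and senders prefer higher grades. Under monotone beliefs, receivers prefer higher actions whatever their types and wages. Matching actions with grades in rank order is thus stable. The next definition is the analogue of the monotone equilibrium in HSS.

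**Definition 3.** In a *monotone equilibrium*, actions and messages are nondecreasing in types, and beliefs are consistent and nondecreasing in actions. Actions, including off-path actions, are matched with grades in rank order, with ties broken at random. No agent gains by changing an action or a message.

A mechanism *fully implements* an outcome if it has a monotone equilibrium and all its monotone equilibria yield that outcome.

### 3.2 Full implementation

Call $\sigma$ *admissible* if it is continuous and strictly increasing on $[0,1]$, $\sigma(0)=0$, and $U_\sigma$ is finite.

**Proposition 1.** *Let $\sigma$ be admissible, let $\psi$ generate uniform grades, and put $\Phi(x,p)=\int v(x,\sigma(r),z_r)\,d\psi_p$. Suppose that, for some constants $U_0,V_0\ge0$:*

*(i) $\Phi$ and $\Phi_x$ are continuous, and $\Phi_x$ is strictly increasing in $p$;*

*(ii) the expected wage at rank $p$ is $P(p)=\Phi(x_p,p)-\int_0^p\Phi_x(x_y,y)\,dx_y-V_0$;*

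*(iii) $\mathbb E[u(t)\mid r]=w_\sigma(r)+U_0$.*

*Then $\psi$ is a grade mechanism. It fully implements the feasible outcome in which senders choose $\sigma$ and receiver $p$ obtains rank $p$.*

A *tax outcome* consists of an admissible $\sigma$, assortative matching, and payments $P^0\ge0$ and receipts $w^0$ that satisfy (1), (2), and $\int P^0=\int w^0$. Partners' payments and receipts need not agree. By the envelope theorem (Milgrom and Segal (2002)), $P^0$ has the form in (ii) with $\Phi(x,p)=v(x,\sigma(p),z_p)$, and $w^0=w_\sigma+U_0$.

Under pure signaling, $s^*=0$ is not admissible, so we use token actions. Given $\varepsilon>0$, let $\delta(r)$ be the largest $s\le1$ such that $c(s,z)$ and $|c_z(s,z)|$ are at most $\varepsilon^2$ for all $z\ge z_r$. This function is positive and nondecreasing on $(0,1]$. Hence $\sigma_\varepsilon(r)=\int_0^r\delta\le\delta(r)$ is admissible, and $w_{\sigma_\varepsilon}=O(\varepsilon^2)$ uniformly. With productive signals we put $\sigma_\varepsilon=s^*$.

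**Theorem 1.** *Let agents be risk neutral.*

*(i) Take a tax outcome with $U_0>0$, and let $0<\varepsilon<U_0/\int P^0$. Some grade mechanism fully implements the same actions, matches each receiver assortatively with probability $1-\varepsilon$, and changes every type's expected utility by $O(\varepsilon)$, uniformly in types.*

*(ii) For small $\varepsilon$, some grade mechanism fully implements an outcome with $L=\varepsilon\iint D+O(\varepsilon^2)$. With productive signals, actions are exactly $s^*$ and $L=\varepsilon\iint D$.*

**Proof.** (i) Put $P=(1-\varepsilon)P^0$ and $w=w^0-\varepsilon\int P^0$. These have equal integrals. Choose a continuous $b$ with $0\le b\le\min\{P,w\}$ and $\Delta:=\int(P-b)>0$, for example $b=0$.

With probability $1-\varepsilon$, rank $p$ receives grade $p$ and wage $b(p)/(1-\varepsilon)$. Otherwise it receives a uniformly drawn grade $r$ and the wage

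$$\frac{(P(p)-b(p))\,(w(r)-b(r))}{\varepsilon\Delta}.$$

Grades are uniform. The expected wage is $P(p)$ at rank $p$ and $w(r)$ in grade $r$. Moreover,

$$\Phi(x,p)=(1-\varepsilon)v(x,\sigma(p),z_p)+\varepsilon\bar v(x),\qquad \bar v(x)=\int_0^1v(x,\sigma(r),z_r)\,dr .$$

Proposition 1 applies with the constants $(1-\varepsilon)V_0+\varepsilon\bar v(\underline x)$ and $U_0-\varepsilon\int P^0$. The formulas for $\Phi$, $P$, and $w$ give the claim about utilities.

(ii) Apply (i) to $\sigma_\varepsilon$ and $P^0=B$. Budget balance gives $U_0=\int R+O(\varepsilon^2)>0$. Random matches reduce output by $\varepsilon\iint D$, and token actions cost at most $\varepsilon^2$. ∎

The lottery cannot be competed for, because every grade contains the same share of receivers who were placed there at random.

## 4 Optimal Delegation

The wages in Theorem 1 grow as the loss shrinks. We now find the best attainable relation between the two. The key step is that a nearly efficient outcome must reproduce the payments of the corrective tax, up to a constant. For an outcome $(\sigma,\pi)$, define its *payroll* by

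$$\lambda(E)=\int_{\{(p,r)\in E\}}t\,d\pi,\qquad E\subset[0,1]^2 .$$

**Lemma 2.** *Consider feasible outcomes, each under linear or exponential $u$, with losses $L_n\to0$. Along a subsequence, $\sigma_n\to s^*$ uniformly on compact subsets of $(0,1)$, and the payrolls converge weakly to a measure with marginal densities $B-d$ and $N-d$, for some constant $d\ge0$.*

Let $\Lambda$ be the set of measures on $[0,1]^2$ with marginal densities $B$ and $N$. Define

$$K_1=\min_{\lambda\in\Lambda}\int D\,d\lambda,\qquad K_2=\min_{\lambda\in\Lambda}\int\sqrt{2D}\,d\lambda .$$

The minima exist because $\Lambda$ is weakly compact. They are positive because no element of $\Lambda$ is concentrated on the diagonal.

**Theorem 2.** *(i) Let agents be risk neutral, and let $L_1(M)$ be the infimum of the loss over feasible outcomes with wages at most $M$. Then*

$$\lim_{M\to\infty}M\,L_1(M)=K_1 .$$

*(ii) Let $u(t)=(1-e^{-\rho t})/\rho$, and let $L_2(\rho)$ be the infimum of the loss over all feasible outcomes. Then*

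$$\lim_{\rho\to0}L_2(\rho)/\sqrt\rho=K_2 .$$

*In both cases, the limit is attained by outcomes that grade mechanisms fully implement.*

The constants have a simple meaning. A match between $p$ and $r$ wastes $D(p,r)$ and carries at most $M$, so moving one unit of money costs at least $D/M$. Under risk aversion, a rare wage $t$ also carries a risk premium of about $\rho t^2/2$. The cost per unit is then $D/t+\rho t/2$, whose minimum is $\sqrt{2\rho D}$. The proof shows that distorting actions or participation cannot lower these costs, and that the cheapest routing of money can be made exactly incentive compatible.

The first constant is explicit. Among measures with given marginals, the comonotone one maximizes the integral of a continuous supermodular function (Tchen (1980)). Since $v^*(x_p,r)$ is supermodular in $(p,r)$,

$$K_1=\int_0^{\int B}D(p(y),r(y))\,dy,\qquad\text{where}\quad\int_0^{p(y)}B=y=\int_0^{r(y)}N .\tag{3}$$

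Thus dollars are matched assortatively. The receiver who owes the $y$th dollar of gross wages pays it to the sender who is owed the $y$th dollar of net wages.

### 4.1 Limits of conformative delegation

Adapting a term of HSS, call an outcome with risk-neutral agents *conformative* if $\mathbb E_\pi[t\mid p,r]=w(r)$ almost everywhere. Every equilibrium in HSS is conformative. So is any outcome in which each sender who enters is hired at a wage determined by her action, even if delegation sets have gaps or differ across receivers.

**Theorem 3.** *Let agents be risk neutral. No feasible outcome has $L=0$. Moreover, there is $\underline L>0$ such that $L\ge\underline L$ for every feasible outcome that is conformative, and for every feasible outcome with $\mathbb E_\pi[t\mid p,r]\le v(x_p,\sigma(r),z_r)$ almost everywhere.*

Approaching the first best therefore requires wage differences among identical senders, and some matches that the receiver would like to leave.

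### 4.2 Parametrized optimal delegation problem

HSS use $v=As^axz$, $c=\beta s^2/z$, $\underline z=0$, and $x_p=kz_p^q$. For $0\le a<1$, $q>0$, and $G$ as in Assumption 1, all our assumptions hold. We have $s^*(r)=(aAkz_r^{q+2}/2\beta)^{1/(2-a)}$, so for a constant $v_0>0$,

$$v^*(x_p,r)=v_0z_p^qz_r^\nu,\qquad B(p)=\frac{\nu v_0}{q+\nu}z_p^{q+\nu},\qquad R=\frac B\nu,\qquad\text{where }\ \nu=\frac{2+a+aq}{2-a}.$$

For $a>0$ and $\varepsilon<1/\nu$, take $b=w_{s^*}$ in the proof of Theorem 1. Receiver $p$ then pays

$$\frac{1-1/\nu}{1-\varepsilon}\,B(p)\ \text{ in his own grade},\qquad \frac{1/\nu-\varepsilon}{\varepsilon}\,B(p)\ \text{ in a random grade}.\tag{4}$$

In one case we can compute the conformative optimum exactly. Put

$$\Gamma(p)=\frac{1-p^{q+1}}{q+1}+p^{q+1}\ln p .$$

**Proposition 2.** *In the parametrized model, let $a=0$, let $G$ be uniform, and let agents be risk neutral. The equation $\Gamma(p)+(1-p)\Gamma'(p)=0$ has a unique root $p_h\in(0,1)$. The interval equilibrium that excludes nobody and pools the ranks above $p_h$ maximizes surplus among all conformative feasible outcomes.*

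## 5 Numerical analysis

Let $G$ be uniform. By Theorem 1, mechanism (4) loses the fraction

$$\frac{L}{\Pi^*}=\frac{2q\nu\varepsilon}{(q+1)(4+aq)}$$

of the first best. Table 1 compares it with interval delegation. The interval column evaluates the surplus formula of HSS at the optimal thresholds they report. For $a=0$, the last two columns are limits as token actions vanish.

**Table 1. Surplus as a percentage of the first best**

| $(a,q)$ | No regulation | Optimal interval | Grades, $\varepsilon=1/(2\nu)$ | Grades, $\varepsilon=0.05$ |
|---|---|---|---|---|
| $(0,1)$ | 66.7 | 78.5 | 87.5 | 98.8 |
| $(0,2)$ | 75.0 | 79.9 | 83.3 | 98.3 |
| $(0.5,1)$ | 84.0 | 87.1 | 88.9 | 97.8 |
| $(0.5,2)$ | 90.4 | 91.6 | 86.7 | 96.9 |

At $\varepsilon=1/(2\nu)$, receiver $p$ never pays more than $B(p)$, which is at most his unregulated wage. Even so, the mechanism beats the optimal interval in three of the four rows, including the baseline $(0.5,1)$ of HSS. In the first two rows, Proposition 2 shows that no conformative outcome improves on the interval.

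For $(a,q)=(0,1)$ and $Ak=\bar z=1$, we have $\Pi^*=1/3$, $B(p)=p^2/2$, $N=1/6$, and $D=(p-r)^2/2$. Formula (3) sends the money of receiver $p$ to sender $p^3$. This plan is also optimal for the cost $\sqrt{2D}=|p-r|$. The constants are $K_1=2/315$ and $K_2=1/24$.

## 6 Conclusion

When the delegated decision is a payment between partners, a planner can use it to move money across the market. With risk neutrality, commitment, and confidential wages, she can make the conflict between sorting and signaling as small as she likes. What limits her is the size and risk of the wages that carry the money, and Theorem 2 prices both.

The mechanisms that attain the sharp constants pay nothing in most matches, so they mark the limit of regulation and are not a practical proposal. The square root in Theorem 2 also shows that small risk aversion has a disproportionate cost. The exact optimum at a fixed ceiling or a fixed level of risk aversion remains open, as does the best conformative outcome with productive signals.

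# Appendix

## A Proof of Lemma 1

(i) For $r<r'$, Assumptions 2 and 4 give

$$v^*_x(x,r')-v^*_x(x,r)\ \ge\ \int_{z_r}^{z_{r'}}v_{xz}(x,s^*(r'),z)\,dz\ >\ 0.\tag{A1}$$

The claim follows from

$$D(p,r)=\int_r^p\big[v^*_x(x_y,y)-v^*_x(x_y,r)\big]\,dx_y.\tag{A2}$$

We record two facts for later use. On a compact subinterval of $(0,1)$, the integrand in (A1) is bounded away from zero and the density of $G$ is bounded. The left side of (A1) is therefore at least a positive constant times $r'-r$ there, uniformly in $x$. Also, $v^*_x$ has a modulus of continuity $\omega$ in $r\in[0,1]$ that is uniform in $x$.

(ii) By the envelope theorem, $F$ is continuously differentiable for $z>\underline z$, with $F_x=v_x$ and $F_z=v_z-c_z$ evaluated at $\zeta$. Integrate along $(x_y,z_y)$. Since $F$, $v_x$, $v_z$, and $-c_z$ are nonnegative, all the integrals converge at $0$. For some $F_0\ge0$,

$$F(x_r,z_r)=F_0+V(r)+U_{s^*}(r)+\int_0^rv_z(x_y,s^*(y),z_y)\,dz_y.\tag{A3}$$

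Thus $R(r)=F_0+\int_0^rv_z\,dz_y$. The integrand is positive for $y>0$, because $v_z\ge0$ at $\underline x$ and $v_{xz}>0$.

(iii) Put $J(r)=F(x_r,z_r)-V(r)$, which is nonnegative by (A3). For $r>0$, define

$$\ell(p,r,s)=V(p)+J(r)-v(x_p,s,z_r)+c(s,z_r).$$

Then $\ell(p,r,s^*(r))=D(p,r)$, and

$$\ell=\big[F(x_p,z_r)-v(x_p,s,z_r)+c(s,z_r)\big]+\int_r^p\big[F_x(x_y,z_y)-F_x(x_y,z_r)\big]\,dx_y .$$

The first bracket is nonnegative and vanishes only at $s=\zeta(x_p,z_r)$. For $y>r$, monotonicity of $\zeta$ gives

$$F_x(x_y,z_y)>v_x(x_y,s^*(y),z_r)\ge F_x(x_y,z_r),$$

and both inequalities reverse for $0<y<r$. Hence $\ell\ge0$, with equality only if $p=r$ and $s=s^*(r)$. Write $|\pi_p|$ and $|\pi^r|$ for the matching probabilities. Since $\Pi^*=\int V+\int J$,

$$L=\int\big[\ell(p,r,\sigma(r))+t-u(t)\big]\,d\pi+\int V(p)(1-|\pi_p|)\,dp+\int\big[J(r)+c(\sigma(r),z_r)\big](1-|\pi^r|)\,dr.\tag{A4}$$

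Every term is nonnegative. ∎

## B Proof of Proposition 1

*Existence.* For $r,r'>0$,

$$U_\sigma(r)-\big[w_\sigma(r')-c(\sigma(r'),z_r)\big]=\int_{r'}^r\big[c_z(\sigma(r'),z_y)-c_z(\sigma(y),z_y)\big]\,dz_y\ \ge0.\tag{A5}$$

Taking $r'<r$ shows that $w_\sigma$ is strictly increasing. Letting $r'\to0$ and then $r\to0$ gives $w_\sigma(0+)=0$. So $\psi$ is a grade mechanism.

By (A5) and its limit as $r'\to0$, no sender gains from another action in $[0,\sigma(1)]$. Larger actions cost more and yield no higher grade. Let beliefs invert $\sigma$ on its range and equal $\bar z$ above it.

By (ii), receiver $p$'s payoff from rank $p$ exceeds his payoff from rank $p'$ by

$$\int_{p'}^p\big[\Phi_x(x_y,y)-\Phi_x(x_y,p')\big]\,dx_y,\tag{A6}$$

which is positive for $p'\ne p$ by (i). Sending the message $p$ is therefore optimal. Utilities are at least $U_0$ and $V_0$, so the outcome is feasible.

*Uniqueness.* Take a monotone equilibrium with actions $\tilde\sigma$. Suppose that the senders in an interval $(r_1,r_2)$ pool. A slightly higher action secures a grade of at least $r_2$ at an arbitrarily small cost, which is a profitable deviation. Thus $\tilde\sigma$ is strictly increasing, and sender $r$ obtains grade $r$.

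Her utility $\tilde U(r)$ is at most $U_0+w_\sigma(r)$. It is at least $U_0$, because she can take an arbitrarily small action. Therefore

$$\xi(r):=\tilde U(r)-U_0-U_\sigma(r)=c(\sigma(r),z_r)-c(\tilde\sigma(r),z_r)$$

tends to zero as $r\to0$. By the envelope theorem, $\xi$ is locally absolutely continuous as a function of $z$, with derivative $c_z(\sigma,z)-c_z(\tilde\sigma,z)$. By Assumption 3, this derivative has the sign opposite to that of $\xi$. So $\xi^2$ is nonincreasing, $\xi=0$, and $\tilde\sigma=\sigma$.

Finally, suppose that the receivers in $(p_1,p_2)$ send the same message. A slightly higher message yields a rank arbitrarily close to $p_2$. By (A6) and continuity, receivers just below $p_2$ strictly prefer this to a uniform rank in $[p_1,p_2]$. Hence messages are strictly increasing, and receiver $p$ obtains rank $p$. ∎

## C Proof of Lemma 2

*Step 1: matches and actions.* Choose $S>s^*(1)$ such that, for $s\ge S$ and some constant $C$,

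$$v(\bar x,s,\bar z)\le\tfrac12c(s,\bar z),\qquad c(s,z_{1/2})\le C\,c(s,\bar z).$$

For such $s$, both $\ell$ and $J+c$ are at least $c(s,\bar z)/2$. By (A4),

$$\int_{\{\sigma_n>S\}}c(\sigma_n(r),\bar z)\,dr\le2L_n.\tag{A7}$$

Since $V>0$ on $(0,1]$, (A4) also forces the mass of unmatched receivers to zero. The mass of unmatched senders is the same.

For each $\delta>0$, the function $\ell$ is bounded away from zero on the set where $r\ge\delta$ and $|p-r|+|s-s^*(r)|\ge\delta$. This follows from compactness for $s\le S$, and from the bound above for $s>S$. Hence

$$|p-r|+|\sigma_n(r)-s^*(r)|\to0\quad\text{in }\pi_n\text{-measure}.\tag{A8}$$

In particular, $\sigma_n\to s^*$ in Lebesgue measure. Each $\sigma_n$ is nondecreasing by (2) and Assumption 3, and $s^*$ is continuous. The convergence is therefore locally uniform on $(0,1)$.

*Step 2: receivers' payments.* Let $E_n(p)=\sup_x|\Phi_n(x,p)-v^*(x,p)|$. We have $\int E_n\to0$ by (A7), (A8), the vanishing unmatched mass, and the uniform continuity of $v$ for $s\le S$. Pass to a subsequence along which $E_n\to0$ on a set $\Omega$ of full measure. For $p<p'$ in $\Omega$, (1) gives

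$$v^*(x_p,p')-v^*(x_p,p)-o(1)\ \le\ P_n(p')-P_n(p)\ \le\ v^*(x_{p'},p')-v^*(x_{p'},p)+o(1).$$

Because $D\ge0$, the difference $B(p')-B(p)$ satisfies the same bounds without the $o(1)$ terms. Hence

$$\limsup_n\big|(P_n-B)(p')-(P_n-B)(p)\big|\le(x_{p'}-x_p)\,\omega(p'-p).$$

Summing over arbitrarily fine partitions of $[p,p']$ by points of $\Omega$ shows that the left side is zero.

By (1), $0\le P_n(p)\le v^*(x_p,p)+E_n(p)$. Along a further subsequence, therefore, $P_n\to B-d$ on $\Omega$ for some constant $d$. The same bound makes the $P_n$ uniformly integrable, so the convergence holds in $L^1$. It also gives $d\ge-V(p)$ on $\Omega$, and letting $p\to0$ yields $d\ge0$.

*Step 3: senders' receipts.* By (2), $w_n$ is nonnegative and nondecreasing. Since $\int w_n\le\int P_n$, the sequence $w_n(1/2)$ is bounded, and we may assume that it converges. The envelope theorem gives

$$w_n(r)-w_n(\tfrac12)=c(\sigma_n(r),z_r)-c(\sigma_n(\tfrac12),z_{1/2})-\int_{1/2}^rc_z(\sigma_n(y),z_y)\,dz_y .$$

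By Step 1, the right side tends to $N(r)-N(1/2)$. So $w_n\to N-d'$ pointwise for some constant $d'$.

The median sender's constraint gives $w_n(r)\le w_n(1/2)+c(\sigma_n(r),z_{1/2})$. By (A7) and the choice of $S$, the $w_n$ are uniformly integrable, so the convergence holds in $L^1$. The $r$-marginal density of the payroll $\lambda_n$ differs from $w_n$ by at most $L_n$ in $L^1$, by (A4). It therefore has the same limit.

The two marginals of $\lambda_n$ have equal mass and $\int B=\int N$, so $d'=d$. Weak compactness completes the proof. ∎

## D Proof of Theorem 2

We treat the two parts together. In part (i), let $\varepsilon=1/M$, $\phi(D)=D$, and $K=K_1$. In part (ii), let $\varepsilon=\sqrt\rho$, $\phi(D)=\sqrt{2D}$, and $K=K_2$.

### D.1 Lower bound

For all $\ell\ge0$ and all permitted wages $t$, we claim that

$$\ell+t-u(t)\ge\varepsilon t\,\phi_\varepsilon(\ell),\tag{A9}$$

where $\phi_\varepsilon(\ell)=\ell$ in part (i), and $\phi_\varepsilon(\ell)=e^{-\sqrt\varepsilon}\min\{\sqrt{2\ell},\,1/(2\sqrt\varepsilon)\}$ in part (ii).

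In part (i), this holds because $\varepsilon t\le1$. In part (ii), Taylor's theorem gives $t-u(t)\ge\frac12\varepsilon^2t^2e^{-\varepsilon^2t}$. For $t\le\varepsilon^{-3/2}$, (A9) follows from the arithmetic–geometric mean inequality. For larger $t$, note that $(t-u(t))/t$ is increasing and is at least $\frac12\sqrt\varepsilon\,e^{-\sqrt\varepsilon}$ at $t=\varepsilon^{-3/2}$. In both parts, $\phi_\varepsilon\to\phi$ uniformly on bounded sets.

Take $\varepsilon_n\to0$ and feasible outcomes for which $L_n/\varepsilon_n$ has a finite limit. Let $\lambda$ be the limit payroll from Lemma 2. For a continuous $\chi:[0,1]\to[0,1]$ with compact support in $(0,1)$, (A4) and (A9) give

$$\frac{L_n}{\varepsilon_n}\ \ge\ \int\chi(r)\,\phi_{\varepsilon_n}\big(\ell(p,r,\sigma_n(r))\big)\,d\lambda_n\ \longrightarrow\ \int\chi(r)\,\phi(D)\,d\lambda,$$

because the integrands converge uniformly. The marginals of $\lambda$ have no atoms, so letting $\chi\uparrow1$ yields $\lim L_n/\varepsilon_n\ge\int\phi(D)\,d\lambda$.

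Now add to $\lambda$ the uniform measure of mass $d\ge0$ on the diagonal. The result lies in $\Lambda$ and has the same cost. Hence $\lim L_n/\varepsilon_n\ge K$.

### D.2 Upper bound

Fix $\eta>0$. The objects chosen in Steps 1 and 2 do not depend on $\varepsilon$.

*Step 1: a plan with a density.* Take an optimal $\lambda\in\Lambda$ and a fine rectangular grid. Spread the mass of each cell over that cell in proportion to $B(p)N(r)$. Then mix in a small multiple of the plan $B(p)N(r)/\int B$. Both operations preserve the marginals. Since $\phi(D)$ is uniformly continuous, we obtain a density $f(p,r)=B(p)h(p,r)$ with

$$\iint\phi(D)f\le K+\eta,\qquad\int h(p,r)\,dr=1,\qquad\int B(p)h(p,r)\,dp=N(r).$$

On each cell, $h$ is a positive constant times $N(r)$. So $h$ is bounded, and $h\ge h_0$ for some $h_0>0$.

*Step 2: the frequency of mismatches.* Let $j_0=f$ in part (i), and $j_0=f/\sqrt{2(D+\eta)}$ in part (ii). This function is bounded and Riemann integrable. We can therefore choose a continuously differentiable $j$ with

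$$\inf(j-j_0)>0,\qquad\iint(j-j_0)\le\eta .$$

By blending $j$ with a large constant on two thin strips, we may also take it to be independent of $p$ for $p$ near $0$ and for $p$ near $1$.

*Step 3: grades.* Let $j_1(p)=\int j\,dr$ and $j_2(r)=\int j\,dp$. For small $\varepsilon$, define an increasing bijection $g$ of $[0,1]$ by

$$\int_0^{g(p)}(1-\varepsilon j_2)=\int_0^p(1-\varepsilon j_1).$$

Then $g'=1+O(\varepsilon)$ and $g(p)=p+O(\varepsilon)$, uniformly. With probability $1-\varepsilon j_1(p)$, rank $p$ receives grade $g(p)$ and wage zero. The remaining probability is spread over grades with density $\varepsilon j(p,\cdot)$. Grades are then uniform.

We implement $\sigma_\varepsilon$, which yields the same output function $v^*$ as $s^*$. For $p<p'$,

$$\begin{aligned}\Phi_x(x,p')-\Phi_x(x,p)={}&(1-\varepsilon j_1(p'))\big[v^*_x(x,g(p'))-v^*_x(x,g(p))\big]\\&+\varepsilon\int\big[j(p',r)-j(p,r)\big]\big[v^*_x(x,r)-v^*_x(x,g(p))\big]\,dr .\end{aligned}$$

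Within either end strip, the first term is positive and the second is zero. On the compact interval between the strips, the first term is at least a fixed positive multiple of $p'-p$, by the remark after (A2). The second is $O(\varepsilon)(p'-p)$. Condition (i) of Proposition 1 therefore holds for small $\varepsilon$.

Define $P_\varepsilon$ by condition (ii) with $V_0=0$. Then $P_\varepsilon\to B$ uniformly, and

$$P_\varepsilon(p)=\Phi(\underline x,p)+\int_0^p\big[\Phi_x(x_y,p)-\Phi_x(x_y,y)\big]\,dx_y\ge0 .$$

*Step 4: wages.* When rank $p$ draws grade $r$ from the density, set

$$t=\frac{P_\varepsilon(p)\,[h(p,r)+e(r)]}{\varepsilon j(p,r)},\qquad|e(r)|\le h_0,$$

where the correction $e$ is still to be chosen. These wages are nonnegative and $O(1/\varepsilon)$. Hence $0\le t-u(t)\le\varepsilon^2t^2/2=O(1)$.

The expected utility of the wage in grade $r$ is $W_\varepsilon(r,e)=\int\varepsilon j\,u(t)\,dp$. It is continuous and strictly increasing in the number $e=e(r)$, and it converges uniformly to $N(r)+e\int B$. Fix $0<\kappa_0<\min\{h_0\int B,\ \int R\}$. For small $\varepsilon$ and all $|\kappa|\le\kappa_0$, the equation

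$$W_\varepsilon(r,e)=w_{\sigma_\varepsilon}(r)+\textstyle\int R+\kappa$$

has a unique solution $e_\varepsilon(r,\kappa)$, because its right side converges uniformly to $N(r)+\kappa$. This solution is measurable in $r$, is continuous in $\kappa$, and converges uniformly to $\kappa/\int B$.

By the intermediate value theorem, there is $\kappa_\varepsilon$ with $\int e_\varepsilon(r,\kappa_\varepsilon)\,dr=0$, and necessarily $\kappa_\varepsilon\to0$. Choose $e=e_\varepsilon(\cdot,\kappa_\varepsilon)$. The expected wage at rank $p$ is then exactly $P_\varepsilon(p)$, and condition (iii) holds with $U_0=\int R+\kappa_\varepsilon>0$. Proposition 1 gives full implementation.

Moreover, $\varepsilon t\to f/j$ uniformly. In part (i) we have $\sup f/j<1$, so the ceiling is respected for small $\varepsilon$.

*Step 5: the loss.* By (A4),

$$L\le\int D(p,g(p))\,dp+\varepsilon\iint j\,[D+t-u(t)]+O(\varepsilon^2).$$

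Choose $C$ with $|g(p)-p|\le C\varepsilon$. By (A2), $D(p,g(p))\le|x_{g(p)}-x_p|\,\omega(C\varepsilon)$. Since $x_p$ is monotone, $\int|x_{g(p)}-x_p|\,dp\le2C\varepsilon(\bar x-\underline x)$. The first term is therefore $o(\varepsilon)$.

In part (i), it follows that

$$\limsup L/\varepsilon\le\iint jD\le K+\eta+\eta\max D .$$

In part (ii), using $t-u(t)\le(\varepsilon t)^2/2$ and $j\ge j_0$,

$$\limsup L/\varepsilon\le\iint\Big(jD+\frac{f^2}{2j}\Big)\le\iint f\sqrt{2(D+\eta)}+\eta\max D .$$

Both bounds tend to $K$ as $\eta\to0$. Letting $\eta$ decrease slowly with $\varepsilon$ gives the required mechanisms. ∎

## E Proof of Theorem 3

Suppose that one of the claims fails. Then there are feasible outcomes with $L_n\to0$, all of one of three kinds: they have zero loss, they are conformative, or their conditional expected wages are at most output. Pass to the subsequence in Lemma 2. Fix $\delta>0$ and let $E=\{|p-r|>\delta\}$. By (A8), $\pi_n(E)\to0$. We show that $\lambda_n(E)\to0$ in each case.

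- If $L_n=0$, then $\pi_n(E)=0$ by (A4), so $\lambda_n(E)=0$.
- For conformative outcomes, $\lambda_n(E)=\int_Ew_n(r)\,d\pi_n$. This tends to zero because the $w_n$ are uniformly integrable (Appendix C, Step 3).
- In the last case, (A7) gives $\lambda_n(E)\le v(\bar x,S,\bar z)\,\pi_n(E)+L_n\to0$.

Since $E$ is open and $\delta$ is arbitrary, the limit payroll is concentrated on the diagonal. Its marginals then agree, so $B=N$. This contradicts Lemma 1. ∎

## F Proof of Proposition 2

After rescaling money and actions, $v=p^qr$ and $c=s^2/r$. We have

$$\Gamma'(p)=(q+1)p^q\ln p,\qquad\Gamma''(p)=(q+1)p^{q-1}(1+q\ln p).$$

The function $\Gamma+(1-p)\Gamma'$ is positive at $0$ and zero at $1$. Its derivative $(1-p)\Gamma''$ is first negative and then positive. It therefore has a unique interior root $p_h$, which lies where $\Gamma$ is concave. Let $\hat\Gamma$ equal $\Gamma$ on $[0,p_h]$, and equal the tangent at $p_h$ on $[p_h,1]$. Then $\hat\Gamma\ge\Gamma$, and $\hat\Gamma$ is concave and nonincreasing with $\hat\Gamma(1)=0$.

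Take a conformative feasible outcome, and let $Y(p)=\int r\,d\pi_p$. By (1), $Y$ is nondecreasing and $0\le P\le p^qY$. The envelope theorem gives $P(p)=\int_{[0,p]}y^q\,dY(y)$ almost everywhere, where $dY$ has an atom $Y(0+)$ at zero.

Sender utility $U=w-\sigma^2/r$ satisfies $U'=\sigma^2/r^2$, so $(rU)'=w$. Since $U$ is nonnegative and nondecreasing, $U(r)=r^{-1}\int_0^rw$.

The receivers above $p$ hire at most a mass $1-p$ of senders, and $w$ is nonnegative and nondecreasing. Conformativity therefore gives

$$\int_p^1Y\le\int_p^1r\,dr,\qquad\int_p^1P\le\int_p^1w .$$

Since $\int P=\int w$, the second inequality implies $U(r)\le r^{-1}\int_0^rP$. By Fubini's theorem, surplus satisfies

$$\int(p^qY-P)+\int U\ \le\ \int\big[p^qY-(1+\ln p)P\big]\,dp\ =\ \int\Gamma\,dY .$$

Because $-\hat\Gamma'$ is nonnegative and nondecreasing,

$$\int\Gamma\,dY\ \le\ \int\hat\Gamma\,dY\ =\ \int(-\hat\Gamma')\,Y\,dp\ \le\ \int(-\hat\Gamma')\,p\,dp .$$

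Propositions 2 and 3 of HSS show that, for any interior threshold, some wage interval induces an equilibrium that excludes nobody, separates below the threshold, and pools above it. Take the threshold $p_h$. Then $P=w$, $Y(p)=p$ below $p_h$, and $Y=(1+p_h)/2$ above it. The measure $dY$ is supported where $\Gamma=\hat\Gamma$, and $\hat\Gamma'$ is constant on the pool. Every inequality in the last two displays is therefore an equality. ∎
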